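# Limits on the Efficiency of Equal-Weight Multilevel Splitting with Adaptive Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Glasserman, Heidelberger, Shahabuddin, and Zajic gave large deviations conditions that are necessary for multilevel splitting with a constant parameter to be asymptotically optimal. We give necessary conditions that allow the parameters to be chosen adaptively, provided that the paths at each level have equal weights and that their numbers of copies obey a second moment bound. The main condition is nonasymptotic and applies to any countable-state Markov chain whose passages between levels are uniformly nondegenerate. For a run to be accurate, two independent paths conditioned on the rare event must have comparable chances of success at every level. If the algorithm may discard paths, this condition determines the logarithm of the number of paths it must retain, up to a factor of two and logarithmic terms. We then consider stable Jackson networks with at least two nodes, level $j$ being reached when every queue has length at least $j$. When these levels follow the most likely path, every scheme in our class with $k$ levels and at most $N$ paths per level typically underestimates by a factor exponential in $k/\log^2N$. Fixed effort splitting attains this order for $k^2\le N\le \exp\sqrt{k/\log k}$, and accuracy sets in on the scale $\log N\asymp\sqrt k$.**

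***Index Terms*—Adaptive splitting, Jackson network, large deviations, Monte Carlo, rare event.**

## I. Introduction

### A. Background and Summary

Multilevel splitting estimates a small probability $\gamma$ by placing $k$ thresholds between the initial state and a rare set and copying each path that reaches a new threshold. The user must choose the thresholds and the numbers of copies. The second choice can be made during the run, in light of what has been observed. It is therefore natural to ask which shortcomings of the thresholds can be repaired in this way.

The basic negative result is due to Glasserman, Heidelberger, Shahabuddin, and Zajic [10]. Suppose that $\gamma$ decays like $\rho^k$, that level $\alpha k$ is entered near a scaled point $x$ with probability about $\delta_1(x)^{\alpha k}$, and that the rare set is reached from there with probability about $\delta_2(x)^{(1-\alpha)k}$. Their Theorem 4 shows that splitting with a constant parameter can be asymptotically optimal only if

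$$\alpha\log\delta_1(x)+2(1-\alpha)\log\delta_2(x)\le(2-\alpha)\log\rho. \tag{1}$$

They verified numerically that (1) fails in a tandem queue whose thresholds follow the most likely path.

The second moment is now well understood. Dean and Dupuis [8] characterized stable splitting algorithms through subsolutions of a Hamilton–Jacobi equation and computed the decay rates of their second moments. Blanchet, Leder, and Shi [3] proved polynomial complexity for such algorithms in Jackson networks. Garvels, van Ommeren, and Kroese [9] used time reversal to design better thresholds. Closest to (1), Cérou, Martel, and Rousset [6] found necessary and sufficient conditions for adaptive multilevel splitting to have subexponential relative variance, with the number of paths sent to infinity before the event is made rare.

These results concern prescribed algorithms, and a large variance need not prevent an estimate from being accurate with high probability. Chatterjee and Diaconis [7] made this distinction precise for importance sampling. For particle filters, Golowich *et al.* [11] gave sufficient conditions that tolerate heavy tails. They also proved a worst-case lower bound of order $\log k/\log\log k$ on the population of any method without lookahead.

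Our purpose is to give necessary conditions that apply to each individual model and to a whole class of adaptive algorithms. The main idea is as follows. The paths at a given level have equal weights, so their expected contributions are proportional to their chances of success. Two groups of paths whose chances differ by a factor $e^\ell$ can both matter only if one group has about $e^\ell$ members. An algorithm might avoid holding both groups by letting a single family of paths take over the population. We show that such a takeover itself makes the estimate inaccurate.

Section II extends (1) to adaptive parameters with a bounded population and weakly correlated numbers of copies. Section III contains the main result, a lower bound on the error in terms of two independent conditioned paths, and a converse for algorithms that may discard paths. The lower bound needs a nondegeneracy condition but no large deviations assumption. Section IV shows how the obstruction accumulates over many levels into apparent bias. Section V treats Jackson networks with orthant thresholds. There we replace the numerical counterexample of [10] by a proof for every stable network with at least two nodes. When the thresholds follow the most likely path, we show that the logarithm of the effort at which a run becomes accurate is of order $\sqrt k$, a scale that rate functions cannot detect.

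### B. Framework and Notation

As in [10], the underlying process is a countable-state Markov chain that starts in a set $A_0$ and returns to it almost surely. We fix the initial state, adding a dummy state if it is random. The levels $A_1\supset\cdots\supset A_k$ are disjoint from $A_0$ and cannot be skipped. A path is stopped when it returns to $A_0$. Write $X_j$ for the state at which level $j$ is first entered, and let

$$\begin{aligned}
e_j(x)&=\text{probability of entering level } j \text{ at } x,\\
\gamma_j&=\textstyle\sum_x e_j(x),\qquad \gamma=\gamma_k>0,\\
h_j(x)&=\text{probability of reaching level } k \text{ given } X_j=x,\\
P^*&=\text{law of the path conditioned on reaching level } k.
\end{aligned}$$

Thus $h_0=\gamma$ and $h_k=1$. A function of the path up to level $j$ is taken to be zero if that level is not reached.

A *scheme* begins with one *hit* at level 0. Let $\mathcal F_j$ contain everything generated through level $j$, including the states and any auxiliary randomness. The scheme chooses an $\mathcal F_j$-measurable parameter $R_{j+1}>0$ and starts $O_a$ subpaths from each hit $a$ at level $j$, where for $a\ne b$

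$$\begin{gathered}
E[O_a\mid\mathcal F_j]=R_{j+1},\qquad E[O_a(O_a-1)\mid\mathcal F_j]\le R_{j+1}^2,\\
E[O_aO_b\mid\mathcal F_j]\le R_{j+1}^2 .
\end{gathered}\tag{2}$$

The subpaths evolve independently until they reach $A_{j+1}$ or $A_0$. The scheme may discard successful subpaths by any rule, and those it retains are the hits at level $j+1$. With $Z_j$ the number of hits at level $j$, set

$$\Pi_j=R_1\cdots R_j,\qquad \hat\gamma_j=Z_j/\Pi_j,\qquad W=\hat\gamma_k/\gamma,\qquad z=E\sum_{j=1}^kZ_j. \tag{3}$$

The quantity $z$ is a lower bound on the expected number of subpaths. A sequence of schemes, indexed by $k\to\infty$, is *accurate* if $W\to1$ in probability.

Two standard examples discard nothing. *Fixed splitting*, the method of [10], has deterministic integers $O_a=R_{j+1}$. *Fixed effort splitting* starts $N$ subpaths at each level, so that $R_{j+1}=N/Z_j$. It assigns them independently and uniformly to the hits, possibly after first giving one to each hit. The latter variant is the fixed-level form of the algorithm in [6]. Methods that give unequal weights to the hits at a level are not schemes in our sense.

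Write $x_a$ and $\omega_a$ for the state and the full trajectory of a hit $a$, and $a\succ b$ if $a$ descends from $b$. We will use the following forms of the many-to-one and many-to-two formulas (see, e.g., [12]).

*Lemma 1:* Let $i<m$, and let $b,b'$ be hits at level $i$, possibly equal. Let $\omega,\omega'$ be independent continuations of $\omega_b,\omega_{b'}$ to level $m$. For $\varphi,\psi\ge0$,

$$E\Big[\Pi_m^{-1}\sum_{a\succ b}\varphi(\omega_a)\,\Big|\,\mathcal F_i\Big]\le\Pi_i^{-1}E_b[\varphi(\omega)], \tag{4}$$

$$E\Big[\Pi_m^{-2}\sum_{(a,a')}\psi(\omega_a,\omega_{a'})\,\Big|\,\mathcal F_i\Big]\le\Pi_i^{-2}E_{b,b'}[\psi(\omega,\omega')]. \tag{5}$$

Both sums are over hits at level $m$. The second is over pairs $a\succ b$, $a'\succ b'$ with different ancestors at level $i+1$. If nothing is discarded, then (4) is an equality and, for bounded $\varphi$,

$$\operatorname{Var}\Big(\sum_a\varphi(\omega_a)\,\Big|\,\mathcal F_{m-1}\Big)\le E\Big[\sum_a\varphi(\omega_a)^2\,\Big|\,\mathcal F_{m-1}\Big]. \tag{6}$$

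*Proof:* For $m=i+1$, (4) and (5) follow from (2) and the independence of the subpaths. For larger $m$, condition on $\mathcal F_{m-1}$ and use induction. For (6), the one-step case of (5) shows that the off-diagonal terms in the second moment contribute at most the square of the mean. □

The *value* of a hit at level $j$ is $\xi_a=h_j(x_a)/(\gamma\Pi_j)$. By (4), the total value $M_j=\sum_a\xi_a$ is a supermartingale with $M_0=1$ and $M_k=W$. It is a martingale if nothing is discarded.

## II. Asymptotic Optimality with Adaptive Parameters

Let $w$ be the expected work of a run, taken to be at least one and at least the expected number of subpaths. We call a sequence of schemes *asymptotically optimal* if it discards nothing and $wE[W^2]=e^{o(k)}$. For exponentially decaying $\gamma$, this is the criterion of [10]. Define

$$D_j=\frac{\gamma_j}{\gamma^2}\sum_xe_j(x)h_j(x)^2\ \ge 1. \tag{7}$$

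Suppose that the levels are fixed as $k$ grows and that $k^{-1}\log\gamma_k\to\log\rho$. Restricting the sum to states near the scaled point $x$ shows that $\log D_{\alpha k}=o(k)$ implies (1).

To measure negative correlation among the numbers of copies, let $\kappa_1,\dots,\kappa_k\in[0,1]$ be constants such that

$$E[O(O-1)\mid\mathcal F_0]\ge\kappa_1R_1^2,\qquad E[O_aO_b\mid\mathcal F_{j-1}]\ge\kappa_jR_j^2\quad(a\ne b,\ j\ge2), \tag{8}$$

where $O$ is the number of initial subpaths. Fixed effort splitting has $\kappa_j=1-1/N$. Any adaptive rule with integers $O_a=R_j$ and $R_1\ge2$ has $\kappa_1\cdots\kappa_k\ge1/2$.

*Theorem 1:* If nothing is discarded, then for $1\le j\le k$

$$E[Z_jW^2]\ge\kappa_1\cdots\kappa_jD_j. \tag{9}$$

Asymptotic optimality requires $\max_j\log D_j=o(k)$ in each of the following cases.

1) The parameters are deterministic.
2) The parameters are arbitrary, $\kappa_1\cdots\kappa_k=e^{-o(k)}$, and $\max_jZ_j\le N$ for a deterministic $N=e^{o(k)}$.

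*Remarks:* Case 1 is essentially the argument of [10]. Case 2 includes fixed effort splitting with $N\to\infty$ subexponentially. For multinomial assignment, that conclusion also follows from the variance expansion of [5].

*Proof:* We have $E[W^2\mid\mathcal F_j]\ge M_j^2\ge\sum_a\xi_a^2$. Therefore

$$E[Z_jW^2]\ge\gamma^{-2}E\Big[\Pi_j^{-2}\sum_{a,a'}h_j(x_a)^2\Big].$$

Keep only the pairs with different ancestors at level 1. Under (8), the induction that proves (5) gives the reverse inequality with the factor $\kappa_1\cdots\kappa_j$. This proves (9) and Case 2. In Case 1, $E[Z_j]=\Pi_j\gamma_j$ and $E\sum_a\xi_a^2=D_j/(\Pi_j\gamma_j)$, so $wE[W^2]\ge D_j$. □

The population bound in Case 2 cannot be replaced by a bound on the expected work. Take $k=2m+2$, and let the first step lead to type II with probability $2^{-m}$ and to type I otherwise. Type I reaches level 2 surely and passes each later level with probability $1/2$. Type II reaches level 2 with probability $4^{-m}$ and passes the later levels surely. Then $D_2\ge2^{m-1}$. Now choose $R_2=2^m$ if a hit of type II is present, $R_2=1$ otherwise, and every other $R_j=2$. At each level both $E[Z_j]$ and $E\sum_a\xi_a^2$ are bounded, so (6) gives $wE[W^2]=O(k^2)$.

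## III. A Necessary Condition for Accuracy

### A. The Main Result

We now allow discarding, drop (8) and the population bound, and ask only that the estimate be accurate. Let $X$ and $X'$ be independent paths with law $P^*$, and write $P^*$ also for their joint law. Define their *separation*

$$\Delta=\max_{1\le j\le k}\big|\log h_j(X_j)-\log h_j(X_j')\big|. \tag{10}$$

We call nonnegative functions $f_j$ *$\delta$-nondegenerate* if

$$E_x\Big[\min\Big\{1,\Big(\frac{f_{j+1}(X_{j+1})}{f_j(x)}-1\Big)^2\Big\}\Big]\ge\delta>0 \tag{11}$$

for each entrance state $x$ at a level $j<k$ with $f_j(x)>0$. For example, (11) holds for every $f$ if each subpath fails with probability at least $\delta$.

*Theorem 2:* Let $\ell\ge0$.

1) If $h$ is $\delta$-nondegenerate, then every scheme satisfies

$$E|W-1|\ge\frac{\delta}{404}\Big(P^*(\Delta>\ell)-32ze^{-\ell}\Big). \tag{12}$$

2) For every model and every $\epsilon>0$, there is a scheme with deterministic parameters, which may discard subpaths, such that

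$$E|W-1|\le P^*(\Delta>\ell)+\epsilon,\qquad z\le k^2e^{2\ell}/\epsilon^2. \tag{13}$$

*Corollary 1:* Consider a sequence of models in which $h$ is $\delta$-nondegenerate for a fixed $\delta$. Every accurate sequence of schemes satisfies $P^*(\Delta>\log(kz))\to0$. Conversely, if $P^*(\Delta>\ell_k)\to0$, then some accurate sequence has $\log z\le2\ell_k+3\log k$. In particular, accuracy with polynomial $z$ is possible if and only if $P^*(\Delta>C\log k)\to0$ for some $C$.

*Remarks:* Condition (1) concerns unusual paths that inflate the second moment. Theorem 2 concerns typical conditioned paths, and it applies on every scale. If two routes to the rare set both have nonvanishing conditional probability, and their chances of success at some level differ exponentially, then every accurate scheme needs exponential effort. If there is a single most likely route, the fluctuations around it determine $\Delta$.

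The scheme in Part 2 uses knowledge of $h$ and may be biased, and (13) counts the hits it retains rather than the subpaths it starts. Its role is to show that $\Delta$ is the right quantity in Part 1.

### B. An Estimate for a Block of Levels

We prove Part 1 in a more general form that will be needed later. Fix levels $i<m$. For the levels between them, let $f_j\ge0$ satisfy (11) and be *superharmonic*, meaning that $E_x[f_{j+1}(X_{j+1})]\le f_j(x)$. In this subsection values are computed from $f$, so that $\xi_a=f_j(x_a)/\Pi_j$ and $M^f_j=\sum_a\xi_a$. Suppose that independent paths from any two entrance states $x,x'$ at level $i$ satisfy

$$E_{x,x'}\Big[f_m(X_m)f_m(X_m');\ \max_{i<j\le m}\Big|\log\frac{f_j(X_j)}{f_j(X'_j)}\Big|\le\ell\Big]\le(1-\eta)f_i(x)f_i(x'). \tag{14}$$

*Lemma 2:* Under these assumptions, every scheme with $E[\sum_{i<j\le m}Z_j\mid\mathcal F_i]\le\bar z$ satisfies

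$$E\Big[\sqrt{M^f_m}\,\Big|\,\mathcal F_i\Big]\le\Big(1-\frac{\delta}{404}\big(\eta-32\bar ze^{-\ell}\big)\Big)\sqrt{M^f_i}. \tag{15}$$

*Proof:* Condition on $\mathcal F_i$. The case $M_i^f=0$ is trivial, so normalize $M^f_i=1$ and put $\chi=1-E\sqrt{M^f_m}\ge0$.

Divide the passage from level $j$ to level $j+1$ into elementary steps. First draw the numbers $O_a$, giving each subpath from $a$ the value $f_j(x_a)/\Pi_{j+1}$. Next run the subpaths one at a time, replacing the value $y$ of each by $y'=f_{j+1}(X_{j+1})/\Pi_{j+1}$. Finally, discard. Let $U_t$ be the total value after $t$ elementary steps, held constant once level $m$ is complete. This is a nonnegative supermartingale. Let $\tau$ be the first time it exceeds 4, and let $G_j\in\mathcal F_j$ be the event that it stays at or below 4 through the completion of level $j$.

We first bound the squared values of the hits. Writing $E_t$ for conditional expectation at step $t$, the inequality $E_tU_{t+1}\le U_t$ gives

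$$E_t\big(\sqrt{U_{t+1}}-\sqrt{U_t}\big)^2\le2\sqrt{U_t}\big(\sqrt{U_t}-E_t\sqrt{U_{t+1}}\big).$$

Summing over $t$ and using Fatou's lemma, we obtain

$$E\sum_{t<\tau}\big(\sqrt{U_{t+1}}-\sqrt{U_t}\big)^2\le4\chi .$$

Since $(\sqrt8+2)^2<24$, a step $t<\tau$ that runs a subpath contributes at least $\min\{(y'-y)^2,16\}/24$ to this sum. Summing over these steps only,

$$E\sum\min\{(y'-y)^2,16\}\le96\chi .$$

At each such step $y\le4$, so (11) gives $E\sum y^2\le96\chi/\delta$. On $G_j$, every hit at level $j$ arose from such a step with $|y'-y|\le4$. Using $(y')^2\le2y^2+2(y'-y)^2$ and $\delta\le1$, we conclude that

$$E\sum_{i<j\le m}\mathbf 1_{G_j}\sum_{a\text{ at level }j}\xi_a^2\le384\chi/\delta. \tag{16}$$

Next we bound $E[(M_m^f)^2;G_m]$ from below. For $s\ge2$ we have $s\le2(s-1)^2$. With $U_\infty=M_m^f$, optional stopping gives

$$E\Big[\sqrt{M_m^f};G_m^c\Big]\le E\big[\sqrt{U_\tau};\tau<\infty\big]\le2E\big(\sqrt{U_\tau}-1\big)^2\le4\big(1-E\sqrt{U_\tau}\big)\le4\chi .$$

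Thus $E[\sqrt{M_m^f};G_m]\ge1-5\chi$, and the inequality $s^4\ge4s-3$ yields

$$E[(M^f_m)^2;G_m]\ge1-20\chi. \tag{17}$$

For an upper bound, write $(M_m^f)^2=\sum_{a,a'}\xi_a\xi_{a'}$ and divide the pairs of positive value into three classes. Here a hit counts as its own ancestor.

1) *Pairs whose last common ancestor $b$ is at a level $j>i$.* By (5) and superharmonicity, the pairs belonging to a given $b$ contribute at most $\xi_b^2$ in expectation given $\mathcal F_j$. This is immediate when $j=m$. Since $G_m\subset G_j$, (16) bounds the expected contribution of this class on $G_m$ by $384\chi/\delta$.

2) *Other pairs for which the maximum in (14) is at most $\ell$.* By (5) and (14), their expected contribution is at most $1-\eta$.

3) *The remaining pairs.* At some level in $(i,m]$, their two ancestors have values in a ratio exceeding $e^\ell$, because both values have the same denominator $\Pi_j$. On $G_m$ the smaller value is below $4e^{-\ell}$. By (4), the level-$m$ descendants of all hits with value below $4e^{-\ell}$ have expected total value at most $4\bar ze^{-\ell}$. Since $M^f_m\le4$ on $G_m$, and either member of the pair may have the light ancestor, this class contributes at most $32\bar ze^{-\ell}$.

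Comparison with (17) gives $\eta-32\bar ze^{-\ell}\le404\chi/\delta$, which is (15). □

### C. Proof of the Main Result

*Proof of Theorem 2:* For Part 1, apply Lemma 2 with $f=h/\gamma$, $i=0$, and $m=k$. Condition (14) holds with $\eta=P^*(\Delta>\ell)$, and $1-E\sqrt W\le E|W-1|$.

For Part 2, consider first any scheme with deterministic parameters that discards nothing. Let $\Gamma$ be a set of successful trajectories along which $h_j(X_j)/(\gamma\Pi_j)\le t$ for $1\le j\le k$, and let $W_\Gamma$ be their contribution to $W$. The conditional expected contribution of any hit at these levels to $W_\Gamma$ is at most $t$. Applying (6) to each increment of the martingale $E[W_\Gamma\mid\mathcal F_j]$ gives

$$E[W_\Gamma]=P^*(\Gamma),\qquad\operatorname{Var}W_\Gamma\le kt. \tag{18}$$

By Fubini's theorem there is a successful trajectory, with entrance states $x'_j$, for which

$$\Gamma=\big\{|\log h_j(X_j)-\log h_j(x_j')|\le\ell\text{ for }1\le j\le k\big\}$$

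has $P^*(\Gamma)\ge P^*(\Delta\le\ell)$. Set $t=\epsilon^2/k$ and $\Pi_j=e^\ell h_j(x'_j)/(\gamma t)$ for $j\ge1$. Use independent Poisson numbers of subpaths, and discard a subpath when its entrance state violates the condition in $\Gamma$. The resulting $W$ has the law of $W_\Gamma$, so (18) gives the error bound. Every hit has value at least $te^{-2\ell}$, and $E[M_j]\le1$. Hence $z\le ke^{2\ell}/t$. □

*Proof of Corollary 1:* Since $E[W]\le1$, accuracy is equivalent to $E|W-1|\to0$. It also implies $\liminf z\ge1$. Take $\ell=\log(kz)$ in (12) and $\epsilon=k^{-1/2}$ in (13). □

## IV. Apparent Bias

Theorem 2 gives an error of constant order. When the conditioned paths have many opportunities to separate, the estimate is smaller than $\gamma$ by a factor exponential in the number of opportunities, even if it is unbiased. This is a quantitative form of the apparent bias studied in [10, Sec. III].

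*Theorem 3:* Let $i_0<\cdots<i_n$ be levels, consecutive ones at most $T$ apart, and let $f$ be superharmonic and $\delta$-nondegenerate between $i_0$ and $i_n$. Suppose that (14) holds on each of the $n$ blocks with $\eta>0$ and $\ell=\log(64NT/\eta)$. Then every scheme with at most $N$ hits per level satisfies

$$E\sqrt{M^f_{i_n}}\le e^{-n\delta\eta/808}\sqrt{E[M^f_{i_0}]}. \tag{19}$$

If $f=h/\gamma$, then $E\sqrt W\le e^{-n\delta\eta/808}$.

*Proof:* Apply Lemma 2 to each block with $\bar z=NT$, and then use Jensen's inequality. For the last statement, $\sqrt{M_j}$ is a supermartingale. □

Replication does little to remove this bias. The average $\bar W$ of $r$ identically distributed runs satisfies $E\sqrt{\bar W}\le\sqrt r\,E\sqrt W$, by subadditivity of the square root.

For deterministic parameters we can also locate the estimate, using a truncation of the kind in [7]. Let

$$F(t)=P^*\Big(\max_{1\le j\le k}\frac{h_j(X_j)}{\gamma\Pi_j}\le t\Big).$$

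*Lemma 3:* Suppose that the parameters are deterministic and nothing is discarded. If $F(k^{-2})$ and $F(k)$ tend to the same limit, then $W$ tends to that limit in probability.

*Proof:* Let $W_t$ be the contribution of the trajectories in the event defining $F(t)$. By (18), $W_{k^{-2}}$ has mean $F(k^{-2})$ and variance at most $1/k$. The nonnegative difference $W_k-W_{k^{-2}}$ has mean $F(k)-F(k^{-2})$. Finally, Doob's inequality gives $P(W\ne W_k)\le P(\max_jM_j>k)\le1/k$. □

## V. Splitting in a Jackson Network

### A. Preliminaries

Consider an open Jackson network with $d\ge2$ single-server nodes and traffic intensities $0<\rho_p<1$. We work with its uniformized chain. This chain takes steps from a fixed law $\nu$ on vectors of the form $\pm\mathbf e_p$ and $\mathbf e_q-\mathbf e_p$, except that steps leaving $\mathbb Z_+^d$ are suppressed. Let $A_0=\{0\}$ and $A_j=\{x:\min_px_p\ge j\}$. Put $\mathbf 1=(1,\dots,1)$ and

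$$\theta_p=-\log\rho_p,\qquad\Theta=\sum_p\theta_p,\qquad V(x)=\theta\cdot x-\Theta\min_px_p .$$

The function $V$ is nonnegative and unchanged by adding multiples of $\mathbf 1$. It is the maximum of the $d$ nonzero linear forms $V_p(x)=\theta\cdot x-\Theta x_p$. Throughout this section, $c$ and $C$ are positive constants that depend only on the network and may change from line to line.

The stationary law is proportional to $e^{-\theta\cdot x}$, and the time-reversed chain $\tilde Q$ is again a stable Jackson network [13]. A path from $x$ to $y$ has $e^{-\theta\cdot(y-x)}$ times the probability that $\tilde Q$ gives to its reverse. Hence $\tilde Q$ takes steps $-u$, again suppressed at the boundary, where $u$ has the probability law $\nu^\theta(u)=e^{\theta\cdot u}\nu(u)$.

Let $v$ and $\Sigma$ be the mean and covariance of $\nu^\theta$. The possible steps generate $\mathbb Z^d$, and the steps along a customer's route sum to zero, so $\Sigma$ is nonsingular. Also, $\theta\cdot v$ is the relative entropy of $\nu^\theta$ with respect to $\nu$, so $\bar v=\max_pv_p>0$. Define

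$$\beta=\sum_p\theta_p(1-v_p/\bar v)\ge0. \tag{20}$$

We have $\beta=0$ exactly when $v=\bar v\mathbf 1$, that is, when the most likely path runs through the corners of the levels. In that case let $B$ be a centered Brownian motion with covariance $\Sigma/\bar v$, and put

$$\Phi(s)=P\Big(\max_{0\le t\le1}V(B_t)\le s\Big).$$

This function is continuous, since the maximum of each $V_p(B)$ has no atoms.

We need three estimates. First, for either chain the time $\tau_0$ to reach the origin from $y$ has mean at most $C(1+|y|)$ [1, Corollary 1]. Second, reversing paths in the expected number of visits shows that for either chain and $x,y\ne0$,

$$P_x(\text{visit }y\text{ before }0)\le C|y|e^{-\theta\cdot(y-x)}. \tag{21}$$

Third, if $v_p>0$, there are $c_0,c_1>0$ such that for $r\ge1$ and $n\ge0$,

$$\tilde P_y\big(\tilde Q_t(p)\ge r\text{ for some }t\in[n,\tau_0]\big)\le e^{-c_0(r-y_p)-c_1n}+C(1+|y|)e^{-c_0r}. \tag{22}$$

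To see (22), note that no step lowering coordinate $p$ is suppressed while that coordinate is positive. Thus $\exp(c_0\tilde Q_t(p)+c_1t)$ is a supermartingale until the coordinate vanishes, for suitable $c_0,c_1$. Each later excursion reaches $r$ with probability at most $e^{-c_0(r-1)}$, and there are at most $\tau_0$ excursions.

*Lemma 4:*

1) $e_j(x)\le e^{-\theta\cdot x}$ and $c\le e^{\Theta j}\gamma_j\le C$.
2) Under $P^*$, $k^{-1}\max_jV(X_j)\to\beta$ in probability. If $\beta=0$, then $P^*(\max_jV(X_j)\le s\sqrt k)\to\Phi(s)$.
3) With $P^*$-probability tending to one, $|\log(\gamma_jh_j(X_j)/\gamma)-V(X_j)|\le C\log k$ for all $1\le j\le k$.
4) Suppose $\beta=0$ and $1\le t\le\sqrt k$. Outside an event of $P^*$-probability $Ce^{-ct^2}$, the path stays in $A_1\cap\{V\le t\sqrt k\}$ from its entrance to level $\lceil k/3\rceil$ onward.

*Proof:* By reversal, $e_j(x)$ is $e^{-\theta\cdot x}$ times the probability that $\tilde Q$, started at $x$, reaches 0 before returning to $A_j$. This gives both upper bounds in 1). For the lower bound take $x=j\mathbf 1$, let the first step lower a coordinate with $v_p>0$, and apply (22) with $r=j$ and $n=0$. This covers all large $j$, and the remaining $\gamma_j$ are positive.

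Let $H$ be the event that $\tilde Q$ reaches 0 before returning to $A_k$. Under $P^*$ the reversed path has law

$$\frac{e^{-\Theta k}}{\gamma}\sum_{y:\min_py_p=k}e^{-V(y)}\,\tilde P_y(\,\cdot\cap H), \tag{23}$$

and $X_j$ is its last state in $A_j$. The prefactor is bounded by 1), and the weights are summable over the offsets $y-k\mathbf 1$. Up to its first exit time $\sigma$ from $A_1$, the chain is $y-S_n$, where $S$ is a random walk with step law $\nu^\theta$.

For 2), fix an offset and work first under $\tilde P_y$. The law of large numbers gives $\sigma/k\to1/\bar v$, and a coordinate with $v_p=\bar v$ is $o_P(k)$ at time $\sigma$. Fix $\epsilon>0$. By (22), with probability tending to one the chain stays below level $\epsilon k$ after $\sigma$. Hence, uniformly over $\epsilon k\le j\le k$,

$$X_j=y-S_{n_j},\qquad n_j=(k-j)/\bar v+o_P(k).$$

Summing (21) shows that, with probability tending to one, $\theta\cdot\tilde Q_n\le\theta\cdot\tilde Q_\sigma+C\log k$ for $\sigma\le n\le\tau_0$. Since $V(x)\le\theta\cdot x$ on the orthant, with equality at $\tilde Q_\sigma$, we then have

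$$\max_{j\ge\epsilon k}V(y-S_{n_j})\le\max_jV(X_j)\le\max_{n\le\sigma}V(y-S_n)+C\log k.$$

Now apply the law of large numbers, or Donsker's theorem when $\beta=0$, and let $\epsilon\to0$. This gives the two limits under $\tilde P_y$.

For the fixed offset, (22) shows that $H$ agrees with an event determined by the first $n$ steps, up to probability $O(e^{-c_1n})+o(1)$. Finitely many steps do not affect either limit. The limits therefore persist on $H$, and summing in (23) proves 2).

For 3), summing (21) over $y\in A_k$ gives $h_j(x)e^{-\theta\cdot x}/\gamma\le Ck$. In the other direction,

$$P^*(X_j=x)=e_j(x)h_j(x)/\gamma\le h_j(x)e^{-\theta\cdot x}/\gamma.$$

By 2), we may restrict attention to the $O(k^d)$ states with $|x|\le Ck$, each of which can be an entrance state for only one level. The probability of entering a level at one of these states with $h_j(x)e^{-\theta\cdot x}/\gamma<k^{-d-1}$ is thus $O(1/k)$. Together with 1), this proves 3).

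For 4), fix a small $\epsilon>0$. The terms of (23) with $V(y)>\epsilon t\sqrt k$ have total weight at most $Ce^{-ct^2}$. For the other terms, Hoeffding's maximal inequality gives $|S_n-nv|\le\epsilon t\sqrt k$ for all $n\le2k/\bar v$, except with probability $Ce^{-ct^2}$. For large $k$ this implies $\sigma\le2k/\bar v$ and $V\le t\sqrt k$ up to time $\sigma$. Applied to the coordinate that vanishes at $\sigma$, (22) bounds the probability of a later return to level $\lceil k/3\rceil$ by $Cke^{-ck}$. □

### B. Failure of Asymptotic Optimality

The phenomenon found numerically in [10] occurs in all of these networks.

*Theorem 4:* For every network as above, $\liminf_{k\to\infty}k^{-1}\log D_{\lfloor k/2\rfloor}>0$. Consequently no sequence of schemes in either case of Theorem 1 is asymptotically optimal.

*Proof:* Put $j=\lfloor k/2\rfloor$. By Part 1 of Lemma 4,

$$D_j=\sum_xP^*(X_j=x)^2\frac{\gamma_j}{e_j(x)}\ge c\sum_xP^*(X_j=x)^2e^{V(x)}.$$

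Let $v'=v+\epsilon\mathbf e_1$, with $\epsilon=0$ if $\beta>0$ and $\epsilon>0$ small if $\beta=0$. Let $\beta'$ be (20) computed from $v'$. In the first case $\beta'=\beta$, and in the second $\beta'\ge c\epsilon$. Since $\Sigma$ is nonsingular, some exponential tilt of $\nu^\theta$ has mean $v'$ and relative entropy $O(\epsilon^2)$.

Start the reversed chain at $k\mathbf 1$ and use this tilted law until time $\sigma$. The arguments for Parts 1 and 2 of Lemma 4 show that $H$ has probability bounded away from zero, and that $X_j/k$ converges in probability to $\mathbf 1-v'/(2\max_pv'_p)$. At this point $V=\beta'/2$. With probability tending to one, the likelihood ratio of the original law to the tilted law is at least $e^{-C\epsilon^2k}$. It follows from (23) that

$$P^*\big(V(X_j)\ge\beta'k/4,\ |X_j|\le Ck\big)\ge ce^{-C\epsilon^2k}.$$

The Cauchy–Schwarz inequality now gives $D_j\ge ck^{-d}\exp\{(\beta'/4-2C\epsilon^2)k\}$. The exponent is positive in both cases if $\epsilon$ is small enough. □

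### C. The Effort Needed for Accuracy

Theorem 4 does not distinguish levels that follow the most likely path from levels that do not. The criterion of accuracy separates them.

By *fixed splitting of size $n\ge1$* we mean the choice in which $R_j$ is the least positive integer with $\Pi_j\gamma_j\ge n$. Induction gives $n\le E[Z_j]<2n$, so by Lemma 4 the expected number of subpaths is at most $Ckn$.

*Theorem 5:* Suppose $\beta=0$.

1) For all $k$ and all $N\ge2$, every scheme with at most $N$ hits per level satisfies

$$E\sqrt W\le C\exp\big(-ck/\log^2N\big). \tag{24}$$

2) For fixed effort splitting with $k^2\le N\le\exp\sqrt{k/\log k}$, with probability tending to one

$$-\frac{Ck}{\log^2N}\le\log W\le-\frac{ck}{\log^2N}. \tag{25}$$

3) For fixed splitting of size $n$ with $(\log n)/\sqrt k\to s\in[0,\infty]$, we have $W\to\Phi(s)$ in probability.

If instead $\beta>0$, fixed splitting of size $e^{sk}$, $s\ge0$, has $W\to1$ in probability for $s>\beta$ and $W\to0$ for $s<\beta$.

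*Remarks:* Let $\beta=0$. If $z\le e^{o(\sqrt k)}$, discarding every population larger than $k(1+z)$ changes the run with probability at most $1/k$. Part 1 then gives $W\to0$, however the parameters are adapted. Part 3 gives accuracy as soon as $\log n/\sqrt k\to\infty$. Thus adaptation cannot improve on the scale $\sqrt k$. An average of $r$ separate adaptive runs need not be a scheme, but (24) and the remark after Theorem 3 show that its accuracy requires $rN\ge\exp(ck^{1/3})$.

The correction $1/\log^2N$ has the form discovered by Brunet and Derrida [4] for traveling fronts and proved for branching-selection systems by Bérard and Gouéré [2]. Our proof of the lower bound in (25) borrows from that literature the use of tubes of width $\log N$ and length $\log^3N$.

*Proof of Part 1:* Put $t=\sqrt k/(2\log N)$. We may assume that $t\ge1$ and that $k$ is large. For a large constant $K$, set

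$$i=\lceil k/3\rceil,\qquad T=\lceil K\log^2N\rceil,\qquad n=\lfloor k/(3T)\rfloor,\qquad m=i+nT.$$

Enlarge the state with a flag that is raised if $V(X_i)>t\sqrt k$ or if the path leaves $A_1$ after entering level $i$. Let $W'$ be the contribution of the unflagged paths. By (4) and Part 4 of Lemma 4,

$$E\sqrt{W-W'}\le Ce^{-ct^2}.$$

For $j\ge i$, let $f_j(x)=e^{\theta\cdot x}$ on unflagged states and $f_j=0$ on flagged ones. We check the hypotheses of Theorem 3. Weighting by $f$ turns the chain into a $\nu^\theta$-walk killed on leaving $A_1$, so $f$ is superharmonic.

Routing one new customer to each node gives a fixed sequence of steps with nonnegative partial sums and total $\mathbf 1$. A path that follows this sequence from $x$ enters the next level at a state $y\ge x$ with $y\ne x$. Hence (11) holds with a constant $\delta$.

For (14), start an unkilled $\nu^\theta$-walk $x+S$ from a state $x$ at level $j$, and let $\tau$ be its entrance time to level $j+T$. At every time $r$,

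$$\min_pS_r(p)\le\min_p\big(x_p+S_r(p)\big)-j\le\max_pS_r(p).$$

Since $v=\bar v\mathbf 1$, it follows that $\tau/T\to1/\bar v$ in probability as $T\to\infty$, uniformly in $x$. By Donsker's theorem, $\zeta=(S_\tau-\tau v)/\sqrt T$ converges in law, uniformly in $x$, to a nondegenerate normal vector. Moreover,

$$\log f_{j+T}(X_{j+T})=\Theta(j+T)+V(x+\sqrt T\zeta).$$

For two independent walks, the event in (14) therefore forces one of the $d^2$ variables $V_p(\zeta)-V_q(\zeta')$ into a deterministic interval of length $2\ell/\sqrt T$. Take $\ell=\log(128NT)$. As $K\to\infty$, we have $T\to\infty$ and $\ell/\sqrt T\to0$, uniformly in $N\ge2$. Thus (14) holds with $\eta=1/2$ for a suitable $K$.

There are at most $C(t\sqrt k)^{d-1}$ unflagged entrance states at level $i$, and each contributes at most one to $E[M_i^f]$. Theorem 3 gives

$$E\sqrt{M^f_m}\le C(t\sqrt k)^{(d-1)/2}e^{-cn}. \tag{26}$$

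It remains to pass from level $m$ to level $k$. For the $\nu^\theta$-walk,

$$P(S_r=u)\le Cr^{-d/2}e^{-c|u-rv|^2/r}.$$

Indeed, one half of the walk must deviate from its mean by at least $|u-rv|/2$. Apply Hoeffding's inequality to that half, and the standard bound $Cr^{-d/2}$ on point probabilities to the other. Summing over $r\ge|u|/2$ bounds the probability of ever visiting $u$ by $C|u|^{-(d-1)/2}$.

An entrance state $x$ at level $m$ is at distance at least $k/4$ from $A_k$. Its probability of reaching $A_k$ without leaving $A_1$ is therefore at most

$$Ck^{-(d-1)/2}\sum_{y\in A_k}e^{-\theta\cdot(y-x)}\le Ck^{-(d-1)/2}\gamma e^{\theta\cdot x}.$$

By (4), $E[W'\mid\mathcal F_m]\le Ck^{-(d-1)/2}M_m^f$. Combining this with (26) gives $E\sqrt{W'}\le Ct^{(d-1)/2}e^{-cn}$. Since $n\ge ct^2-1$, (24) follows. □

*Proof of Part 2:* The upper bound follows from (24) and Markov's inequality. For the lower bound, let $L$ be a large integer and $T\ge1$. Let $\Gamma_T$ be the event that a walk $S$ started at zero reaches $\min_pS(p)=T$, and that $S\ge0$ and $V(S)\le L$ up to and including the first such time. We claim that its probability $g$ under the step law $\nu$ satisfies

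$$g\ge\exp\big\{-\Theta T-C(T/L^2+\log L)\big\}. \tag{27}$$

Work first under $\nu^\theta$. By Donsker's theorem there are $r_0\ge1$ and $c>0$ with the following property. For $r\ge r_0$, the centered walk started within distance $r$ of zero has probability at least $c$ of staying within $2r$ for $\lceil r^2\rceil$ steps and ending within $r/2$. Put $n_T=\lceil T/\bar v\rceil$ and, for a small fixed $\epsilon$,

$$r(n)^2=\max\Big\{r_0^2,\ \tfrac14\min\{\epsilon^2L^2,\ n,\ (n_T-n)^+\}\Big\}.$$

Divide time into blocks, the block starting at $n$ having length $\lceil r(n)^2\rceil$. Within a block, $r^2$ changes by at most half its initial value. Hence $O(T/L^2+\log L)$ blocks cover $[0,n_T]$. With probability at least $\exp\{-C(T/L^2+\log L)\}$, the centered walk thus stays within $3r(n)$ of zero for all $n\le n_T$.

Precede this walk by a fixed sequence of steps that leads to $b\mathbf 1$ through nonnegative states, where $b$ is a large constant. The resulting path is nonnegative, has $V\le L$, and reaches level $T$. If it first does so after the initial sequence, at time $n\le n_T$, then $T\le b+n\bar v+3r(n)$. This forces $n_T-n\le C$. In either case $V\le C$ on arrival, so changing the measure back to $\nu$ costs a factor of at least $e^{-\Theta T-C}$. This proves (27).

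Now take $L=\lfloor\epsilon'\log N\rfloor$ for a small constant $\epsilon'$. Fix $1\le j<k$, put $T=\min\{L^3,k-j\}$, and condition on $\mathcal F_j$ with $Z_j>0$. For a hit $a$ at level $j+t$, $0\le t\le T$, let $g_a$ be the conditional probability, given $\omega_a$, that the increments of its path from level $j$ onward satisfy $\Gamma_T$. On $\Gamma_T$ no step is suppressed and level $j+T$ is reached. Hence

$$Y_t=\frac{1}{\Pi_{j+t}\hat\gamma_j}\sum_ag_a,\qquad0\le t\le T,$$

is a martingale with $Y_0=g$.

If $g_a>0$, the increment $S$ accumulated by $a$ has $\min_pS(p)\le t$ and $V(S)\le L$, so $\theta\cdot S\le\Theta t+L$. Since $e^{\theta\cdot S}$ is a martingale under $\nu$, we obtain $g_a\le e^{L-\Theta(T-t)}$.

Let $\tau$ be the first $t\ge1$ with $\hat\gamma_{j+t}\ge e^{-\Theta t}\hat\gamma_j$. Until extinction, fixed effort splitting has $\Pi_{j+t}^{-1}=\hat\gamma_{j+t-1}/N$. For $1\le t\le\tau\wedge T$, each term of $Y_t$ is therefore at most $e^{L+\Theta-\Theta T}/N$. By (6), Chebyshev's inequality, and (27),

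$$P\big(Y_{\tau\wedge T}<g/2\mid\mathcal F_j\big)\le\frac{4Te^{L+\Theta-\Theta T}}{gN}\le\frac{e^{CL}}N\le N^{-2/3},$$

if $\epsilon'$ is small enough. Also $Y_T\le\hat\gamma_{j+T}/\hat\gamma_j$.

Since $kN^{-2/3}\to0$, with probability tending to one the following holds at every level $1\le j<k$ with $Z_j>0$: either $\tau\le T$, or $\hat\gamma_{j+T}\ge g\hat\gamma_j/2$. Starting at level 1, advance by $\tau$ levels in the first case and by $T$ levels otherwise. The second case occurs at most $k/L^3+1$ times. With probability tending to one we also have $\hat\gamma_1\ge\gamma_1/2$. Thus

$$\log W\ge-C(k/L^2+\log L).$$

The upper bound on $N$ allows the term $\log L$ to be absorbed in the first term. □

*Proof of Part 3 and of the case $\beta>0$:* For fixed splitting of size $n$, Part 3 of Lemma 4 gives, under $P^*$,

$$\max_j\log\frac{h_j(X_j)}{\gamma\Pi_j}=\max_jV(X_j)-\log n+O_P(\log k).$$

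Part 2 of that lemma identifies the common limit of $F(k^{-2})$ and $F(k)$ in each case. Lemma 3 completes the proof. □

### D. The Tandem Queue

The two tandem networks simulated in [10] fall on opposite sides of Theorem 5. With arrival rate 1 and service rates $(2,3)$, we have $v=(-1,2)/6$ and $\beta=\frac32\log2$. Fixed splitting therefore becomes accurate at size $2^{3k/2+o(k)}$.

With service rates $(3,2)$, we have $v=(1,1)/6$ and $\beta=0$. The difference of the coordinates of $B$ has variance 12 per unit time, so for a standard Brownian motion $b$,

$$\Phi(s)=P\Big(-\frac{s}{\log2}\le\sqrt{12}\,b_t\le\frac{s}{\log3}\ \text{ for }0\le t\le1\Big).$$

These results agree qualitatively with [10, Table I]. There the estimates for the first network fall short by several orders of magnitude, while those for the second decline gradually relative to $\gamma$ as $k$ increases.

## VI. Concluding Remarks

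We have given necessary conditions for equal-weight splitting that survive adaptive choice of the parameters. Under the nondegeneracy condition, the separation of two conditioned paths bounds the effort of every accurate scheme from below. If paths may be discarded, it also bounds the number that must be retained from above. The Jackson networks show that following the most likely path is not enough for polynomial effort, because ordinary fluctuations around that path can change the chance of success by a factor $\exp(c\sqrt k)$.

Some questions remain. We have not removed the factor of two in Corollary 1 or matched the constants in (25). For averages of separate adaptive runs in a network with $\beta=0$, our lower bound is $\exp(ck^{1/3})$, and we do not know whether such averages can improve on the scale $\sqrt k$ found for a single run.

## References

[1] V. Anantharam, "The optimal buffer allocation problem," *IEEE Trans. Inform. Theory*, vol. 35, pp. 721–725, 1989.

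[2] J. Bérard and J.-B. Gouéré, "Brunet–Derrida behavior of branching-selection particle systems on the line," *Commun. Math. Phys.*, vol. 298, pp. 323–342, 2010.

[3] J. Blanchet, K. Leder, and Y. Shi, "Analysis of a splitting estimator for rare event probabilities in Jackson networks," *Stochastic Systems*, vol. 1, pp. 306–339, 2011.

[4] É. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, vol. 56, pp. 2597–2604, 1997.

[5] F. Cérou, P. Del Moral, and A. Guyader, "A nonasymptotic theorem for unnormalized Feynman–Kac particle models," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 47, pp. 629–649, 2011.

[6] F. Cérou, S. Martel, and M. Rousset, "Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics," arXiv:2212.04750, 2022.

[7] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, pp. 1099–1135, 2018.

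[8] T. Dean and P. Dupuis, "Splitting for rare event simulation: A large deviation approach to design and analysis," *Stochastic Process. Appl.*, vol. 119, pp. 562–587, 2009.

[9] M. J. J. Garvels, J.-K. C. W. van Ommeren, and D. P. Kroese, "On the importance function in splitting simulation," *Eur. Trans. Telecommun.*, vol. 13, pp. 363–371, 2002.

[10] P. Glasserman, P. Heidelberger, P. Shahabuddin, and T. Zajic, "A large deviations perspective on the efficiency of multilevel splitting," *IEEE Trans. Automat. Contr.*, vol. 43, pp. 1666–1679, 1998.

[11] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy, "Reject, resample, repeat: Understanding parallel reasoning in language model inference," arXiv:2603.07887, 2026.

[12] S. C. Harris and M. I. Roberts, "The many-to-few lemma and multiple spines," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 53, pp. 226–242, 2017.

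[13] F. P. Kelly, *Reversibility and Stochastic Networks*. Chichester, U.K.: Wiley, 1979.
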